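# Learning ReLU-type neural networks in high dimensions: two emergences per feature and a halved scaling exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the risk curve of gradient flow, and of small-step online SGD, for a wide two-layer network learning $f_*(x)=\sum_{j\le r}\lambda_j\sigma(\langle\theta_j,x\rangle)$ from Gaussian inputs. The $\theta_j$ are orthonormal, $r$ and $\lambda_1/\lambda_r$ may grow like a small power of the dimension, and $\sigma$ may be a centered ReLU, GELU, softplus or absolute value. Every feature emerges twice. Its quadratic part is learned collectively, at a time proportional to $1/\lambda_j$. Its higher-order part is learned by one neuron, at a time proportional to $1/\lambda_j^2$, which we identify with its constant. For $\lambda_j\propto j^{-\alpha}$ this establishes, for over-parameterized students, the three-phase risk curve conjectured by Ben Arous, Erdogdu, Vural and Wu. The final exponent is $\frac{2\alpha-1}{2\alpha}$, half of the exponent known for quadratic activations and for information exponent above two. We follow the last phase through polylogarithmically many features when $\sigma$ has a linear component, and through all $r$ features when $\sigma$ is even.

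## 1 Introduction

We consider gradient-based learning of the teacher network
$$f_*(x)=\sum_{j=1}^r\lambda_j\,\sigma(\langle\theta_j,x\rangle),\qquad x\sim\mathcal N(0,I_d),\tag{1}$$
with orthonormal $\theta_j$. When $\lambda_j\propto j^{-\alpha}$ and $\alpha>1/2$, sharp risk curves are known for two classes of activations.

- *Quadratic activation.* Ben Arous, Erdogdu, Vural and Wu [BEVW25] show that feature $j$ is learned at a time of order $\lambda_j^{-1}\log d$.
- *Information exponent $k>2$.* If $\sigma$ is even and its lowest Hermite degree is $k>2$, the time is $\lambda_j^{-1}d^{k/2-1}$ up to logarithms [RNWL25].

In both cases the risk decays as $t^{-(2\alpha-1)/\alpha}$. ReLU and its smooth variants belong to neither class, because they mix low and high Hermite degrees.

**Multi-phase scaling laws.** For such activations, [BEVW25, Section 6] conjecture a multi-phase risk curve. Their ReLU simulations show a fast drop, then a power law with the quadratic exponent, and finally a change of slope that they attribute to higher Hermite terms.

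> **Q1:** Does a ReLU network have these three phases, and what is its final exponent?

**Ill-conditioned teachers.** The quadratic part of the loss is invariant under rotations of the neurons. Higher-order terms must therefore break this symmetry while the neurons are strongly coupled. Existing guarantees in this situation assume equal coefficients [RL24, ZXDF26], or cost $d^{\Theta(\lambda_1/\lambda_r)}$ [LMZ20].

> **Q2:** Does plain training recover individual teacher neurons in polynomial time when the condition number is polynomial?

### 1.1 Our Contributions

Let $m$ be the student width and $S$ the total squared norm of its initial weights.

1. Section 3 gives a formula for the risk of gradient flow with polynomially small error. It also identifies which neuron learns each feature, and when. The resulting phases are shown in Table 1.
2. Section 4 transfers the result to plain online SGD with polynomially many samples. For even activations this answers Q2 with width $d^\gamma$, for any $\gamma>0$.

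| Phase | Hermite degree | Feature $j$ is learned at time | Decay in rescaled time $\bar t$ |
|---|---|---|---|
| I | $1$ | $\asymp 1/S$ | exponential |
| II | $2$ | $\asymp\lambda_j^{-1}\log d$ | $\bar t^{-(2\alpha-1)/\alpha}$, down to a plateau |
| III | $\ge4$ | $\asymp\lambda_j^{-2}S/\log m$ | $\bar t^{-(2\alpha-1)/(2\alpha)}$ |

*Table 1: The three phases for $\alpha>1/2$.*

The proof has to overcome two obstacles.

- *Many coupled blow-ups.* Each specialization is a finite-time blow-up driven by one extreme initial overlap. A direct Grönwall argument loses a factor exponential in $r$. We use parity to obtain a feedback gain of $O(1/\log d)$, independent of $r$.
- *Slow relaxation.* After a neuron specializes, the others give up that feature only at rate $1/t$. We control the leftover correlations by a weighted Lyapunov function.

### 1.2 Additional Related Works

**Specialization.** The closest rigorous work is [ZXDF26]. It proves learning in Hermite order for equal coefficients, even activations and polylogarithmic $r$, using a modified flow with weight decay. It treats mean-field initialization and an uncentered activation, which we do not. Its time bound $O(r/\log m)$ is consistent with our formula, and the competition system (4) below appears there.

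The statistical-physics analysis [ZBG26] predicts specialization times for equal coefficients at proportional width. Two ReLU neurons are studied in [LLWW26]. The selection of a neuron by a gap in the initial overlaps is taken from [GRWZ21, RL24, RNWL25]. Sign symmetry was used to cancel interactions in [LMZ20, ZXDF26].

**Statistical scaling laws.** Rates in the sample size for power-law teachers are studied in [DKLM26, NB26]. The exponent $\frac{2\alpha-1}{2\alpha}$ occurs as a sample-size exponent in [RNWL25], where noise limits the step size. Here it is a time exponent of the noiseless flow.

## 2 Background and Problem Setting

### 2.1 Student-teacher Setting

**Activation.** Let $k_p$ be the squared coefficient of $\sigma$ on the $p$th normalized Hermite polynomial. We assume that $\sigma$ is locally Lipschitz with polynomially bounded derivative, and that
$$k_0=0,\quad k_2=1,\quad k_4>0,\quad k_p=0\ \text{ for odd }p\ge3,\quad \sum_pp^{1+\iota}k_p<\infty\ \text{ for some }\iota\in(0,1).$$
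Put $\kappa(z)=\sum_{p\ge4}k_pz^p$ and $\bar\kappa=\kappa(1)$. The condition $k_2=1$ is a normalization, and $k_0=0$ is the centering used in the simulations of [BEVW25].

After centering and scaling, ReLU, GELU, softplus and $|z|$ all qualify. For ReLU, $k_1=\pi$, $k_4=1/12$ and $\bar\kappa=\pi-3$. The even case $k_1=0$ also describes any of these networks with an affine skip connection kept at its least-squares optimum.

**Teacher network.** In (1) we take $\lambda_1\ge\dots\ge\lambda_r>0$ and $\sum_j\lambda_j^2=1$.

**Student network.** We use the 2-homogeneous parameterization
$$f(x;W)=\sum_{i=1}^ma_i\,\sigma(\langle v_i,x\rangle),\qquad a_i=|w_i|^2,\quad v_i=w_i/|w_i|,$$
where $w_i$ are the columns of $W\in\mathbb R^{d\times m}$. Initially $w_i=\sqrt{S/m}\;g_i/|g_i|$, with independent $g_i\sim\mathcal N(0,I_d)$. Let
$$g_{ij}=\langle g_i,\theta_j\rangle,\qquad G_j=\max_ig_{ij}^2,$$
and let $i_j$ be the maximizer. Typically $G_j\approx2\log m$.

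### 2.2 Training Objective

The risk is $\mathcal R(W)=\mathbb E(f(x;W)-f_*(x))^2$. Define
$$\boldsymbol\lambda=\sum_j\lambda_j\theta_j,\quad \Lambda=\sum_j\lambda_j\theta_j\theta_j^\top,\quad e=\boldsymbol\lambda-\sum_ia_iv_i,\quad M=WW^\top,\quad E=\Lambda-M.$$
Let $\Phi$ be a feature map with $\langle\Phi(v),\Phi(v')\rangle=\kappa(\langle v,v'\rangle)$. Hermite orthogonality gives
$$\mathcal R=k_1|e|^2+\|E\|_F^2+\Big\|\sum_j\lambda_j\Phi(\theta_j)-\sum_ia_i\Phi(v_i)\Big\|^2.\tag{2}$$

## 3 Continuous Dynamics: Population Gradient Flow

We study $\dot W=-\frac14\nabla\mathcal R(W)$ and write $\mathcal R(t)=\mathcal R(W(t))$.

**Theorem 1.** *Let $S=d^s$ and $m=\lceil d^\gamma\rceil$, where $0<2s<\gamma\wedge1$. If $k_1>0$, assume also $s>1/3$. There is $c=c(s,\gamma)>0$ such that the following holds for large $d$. Suppose $\lambda_r\ge d^{-c}$, and set*
$$T_*=S/\lambda_r^2\ \text{ if }k_1=0,\qquad T_*=S(\log d)^{c-1}\ \text{ if }k_1>0.$$
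*With probability at least $1-d^{-c}$, every solution of the flow admits times*
$$T_j=\Big(1+O\big(\tfrac1{\log d}\big)\Big)\frac{S}{4k_4\lambda_j^2G_j}$$
*such that, for all $t\le T_*$ with $\min_j|t-T_j|\ge\sqrt S$:*

1. ***Alignment.*** *For all $i$ and $j$,*
$$\langle v_i,\theta_j\rangle^2=\mathbf 1\{i=i_j,\ t>T_j\}+O(d^{-10c}),\qquad a_{i_j}=\lambda_j\mathbf 1\{t>T_j\}+O(d^{-10c}).$$
2. ***Risk curve.***
$$\mathcal R(t)=k_1\exp(-k_1St)+\sum_{j=1}^r\frac{\lambda_j^2}{\big(1+\frac{S}{\lambda_jd}\exp(2\lambda_jt)\big)^2}+\bar\kappa\sum_{j=1}^r\lambda_j^2\,\mathbf 1\{t<T_j\}+O(d^{-10c}).\tag{3}$$

**Remark 1.**

- The error in (3) is much smaller than $\lambda_r^2$, and the excluded windows are much shorter than every $T_j$. No gaps between the $\lambda_j$ are assumed.
- For ReLU, $T_j\approx3S/(\lambda_j^2G_j)$.
- If $k_1=0$, all $T_j$ are below $T_*$, so every teacher neuron is recovered. If $k_1>0$, Phase II is complete, and Phase III is covered for the features with $\lambda_j\ge C(\log d)^{-c/2}$.

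**Neural scaling laws.** Take $\lambda_j\propto j^{-\alpha}$ and $r=\lfloor d^\beta\rfloor$, with $\beta>0$ so small that $\lambda_r\ge d^{-c}$. For $\alpha>1/2$ put
$$Z_\alpha=\sum_{j\ge1}j^{-2\alpha},\quad \mathcal T(x)=\frac1{Z_\alpha}\sum_{j>x}j^{-2\alpha},\quad \mathsf T_2=\frac{\sqrt{Z_\alpha}}2\log\frac dS,\quad \mathsf T_3=\frac{Z_\alpha S}{8k_4\log m}.$$

**Corollary 1.** *The following limits hold in probability, at each $\bar t>0$ where the limit is continuous.*

- *Light-tailed regime ($\alpha>1/2$):*
$$\mathcal R(\bar t/S)\to k_1\exp(-k_1\bar t)+1+\bar\kappa,\qquad \mathcal R(\bar t\,\mathsf T_2)\to\mathcal T(\bar t^{1/\alpha})+\bar\kappa,\qquad \mathcal R(\bar t\,\mathsf T_3)\to\bar\kappa\,\mathcal T(\bar t^{1/(2\alpha)}).$$
*Moreover, with probability tending to one,*
$$\mathcal R(\bar t\,\mathsf T_2)-\bar\kappa\asymp\bar t^{-\frac{2\alpha-1}\alpha}\quad\text{for }1\le\bar t\le(r/4)^\alpha,$$
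$$\mathcal R(\bar t\,\mathsf T_3)\asymp\bar t^{-\frac{2\alpha-1}{2\alpha}}\quad\text{for }1\le\bar t\le(r/4)^{2\alpha}\wedge\frac{T_*}{2\mathsf T_3}.$$
- *Heavy-tailed regime ($0<\alpha<1/2$), for $k_1=0$:*
$$\mathcal R\Big(\frac{\bar t\,Sr}{8k_4(1-2\alpha)\log m}\Big)\to\bar\kappa\,\big(1-\bar t^{\frac{1-2\alpha}{2\alpha}}\big)_+.$$

Thus the quadratic law survives the other Hermite components, but it only describes the approach to a plateau. Below the plateau, the slope on a log-log plot is halved.

## 4 Discrete Dynamics: Online Stochastic Gradient Descent

Let $(x_n,y_n)$ be independent samples, where $y_n$ is $f_*(x_n)$ plus independent centered sub-Gaussian noise. Consider
$$W_{n+1}=W_n-\tfrac\eta4\nabla_W\big(f(x_n;W_n)-y_n\big)^2.$$
This iteration uses no projection, weight decay or separate fine-tuning stage.

**Theorem 2.** *In the setting of Theorem 1 there is $K_0$ with the following property. For each fixed $K\ge K_0$ and $\eta=d^{-K}$, the conclusions of Theorem 1 hold for $W_n$ at $t=\eta n$, with probability at least $1-2d^{-c}$.*

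The sample size $T_*/\eta$ is polynomial in $d$. We do not optimize its exponent.

## 5 Overview of Proof Techniques

**Why the coefficient is squared.** The linear part is fitted by a common shift of order $1/S$ in all the $v_i$. The quadratic part then follows nearly decoupled logistic equations, as in the Riccati analysis of [BEVW25]. It places mass $\lambda_j$ in direction $\theta_j$, shared among the neurons so that
$$\langle v_i,\theta_j\rangle^2\approx\lambda_jg_{ij}^2/S.$$
Afterwards each overlap approximately solves $\dot v=2k_4\lambda_jv^3$, which blows up at time $1/(4k_4\lambda_jv^2)$. One factor $\lambda_j$ comes from the drift, and the other from the starting point that Phase II imposes.

**Taking over a feature.** Once neuron $i_j$ is aligned, its mass $A$ competes with the mass $B$ that the other neurons hold in direction $\theta_j$:
$$\dot A=2A\big(\lambda_j-A-B+\bar\kappa(\lambda_j-A)\big),\qquad \dot B=2B(\lambda_j-A-B).\tag{4}$$
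Then $A\to\lambda_j$, and $B$ decays like $1/t$. This stops the runner-up from escaping.

**Controlling interactions.** We pull each overlap back along the cubic flow. The pull-back is 1-Lipschitz, so errors are not amplified near blow-up. Correlations between features perturb the pulled-back variables, and these perturbations create new correlations. By parity, the first-order feedback on a pair of features comes only from that same pair. This gives estimate (C.14), whose constant does not depend on $r$.

## 6 Conclusion

For wide networks with ReLU-type activations, collective learning and specialization produce two power laws whose exponents differ by a factor of two.

Three restrictions remain. First, the student is much wider than the teacher, so we do not describe the width-limited simulations of [BEVW25]. Second, their initialization $S=\sqrt m$ lies on the boundary of our range and is not included. Third, when $k_1>0$ a neuron may converge to $-\theta_j$, and the remaining neurons must then supply the missing linear part. We control the effect of this only up to $T_*$. Following all $r$ specializations of a plain ReLU network remains open.

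## A Preliminaries for Proofs

**Notation.** We take the $\theta_j$ to be coordinate vectors. Indices $i,i'$ denote neurons, and $j,k,l\le r$ denote features. Thus $v_{ij}$ and $w_{ij}$ are coordinates of $v_i$ and $w_i$. The subscript $\perp$ selects the last $d-r$ coordinates, so $M_{j\perp}$ is a vector. If $k_1=0$, we redefine $e:=0$.

Put $\epsilon=1/S$, $\rho=S/m$, $\chi=\mathbf 1\{k_1>0\}$ and $T=2T_*$. Fix $\delta=d^{-c_0}$, with $c_0=c_0(s,\gamma)>0$, such that
$$\max\{\epsilon,\ S^2/(m\wedge d),\ \chi\epsilon^3d\}\le\delta^{20}.$$
Then $\rho\le\delta^{20}\epsilon$ and $1/(m\wedge d)\le\delta^{60}$. Let $P=d^c$ and $R=d^{\sqrt c}$. We use three levels of bounds:

- $\lesssim$ and $O(\cdot)$ hide constants depending on $\sigma,s,\gamma$;
- $\prec$ hides a factor $P^C$;
- $\tilde O(\cdot)$ hides a factor $R^C$.

The exponents $C$ do not depend on $c$. We choose $c$ last, so that $P^C\ll R^{1/4}$ and $R^C\ll\delta^{-1/10}$ for the finitely many exponents that occur. Note that $r,\ 1/\lambda_r,\ \log d,\ (\epsilon T)^{\pm1}\prec1$.

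We write $\|\cdot\|_p$ for $L^p$ norms in time. If $x\ge0$ and $\dot x\le-\vartheta x+f$ with $1/\vartheta\prec1$, then $\|x\|_p\prec x(\text{start})+\|f\|_p$ for $p=1,2,\infty$. We call this *damping*.

**Perturbed flows.** All arguments allow an absolutely continuous curve with $\|\dot W+\frac14\nabla\mathcal R\|_F\le d^{-K_1}$, for a large constant $K_1$. We only divide by quantities bounded below by fixed powers of $d$. The perturbation is therefore absorbed in the stated errors, and we omit it.

**Kernel bounds.** On $[-1,1]$ we have $0\le\kappa(x)\lesssim x^4$ and $\kappa'(x)=4k_4x^3+O(|x|^5)$. Also $\psi(x):=\frac12x\kappa'(x)-\kappa(x)\ge k_4x^4$. For $|x|\le1/4$ and $|y|\le1$,
$$|\kappa(x)-\kappa(y)|+|\kappa'(x)-\kappa'(y)|\lesssim|x-y|(x^2+y^2).\tag{A.1}$$
This follows from the power series if $|y|\le1/2$, and from boundedness otherwise.

**Equations of motion.** Let $U(v)=\sum_j\lambda_j\kappa(\langle v,\theta_j\rangle)-\sum_ia_i\kappa(\langle v,v_i\rangle)$. Differentiating (2) gives
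$$\dot w_i=\tfrac{k_1}2\sqrt{a_i}\,e+Ew_i+\tfrac12\sqrt{a_i}\,\nabla U(v_i)+h_iw_i,\tag{A.2}$$
$$\dot v_i=\tfrac{k_1}2e+Ev_i+\tfrac12\nabla U(v_i)-\Gamma_iv_i,\qquad \dot a_i=2(h_i+\Gamma_i)a_i,\tag{A.3}$$
where
$$h_i=\tfrac{k_1}2\langle e,v_i\rangle+U(v_i)-\tfrac12\langle\nabla U(v_i),v_i\rangle,\qquad \Gamma_i=\tfrac{k_1}2\langle e,v_i\rangle+v_i^\top Ev_i+\tfrac12\langle\nabla U(v_i),v_i\rangle.$$
We also need the row form. Put $\bar n=(\sqrt{a_i})_{i\le m}$, $\bar y_j=(w_{ij})_{i\le m}$, and
$$N=\big[\tfrac12\sqrt{a_ia_{i'}}\,\kappa'(\langle v_i,v_{i'}\rangle)\big]_{i,i'}-\operatorname{diag}(h),\qquad H=\tfrac{k_1}2\bar n\bar n^\top+W^\top W+N.$$
The first matrix in $N$ is positive semidefinite, since $\kappa'$ has nonnegative coefficients. Then
$$\dot W_\perp=-W_\perp H,\qquad \dot{\bar y}_j=-H\bar y_j+\lambda_j\big(\tfrac{k_1}2\bar n+\bar y_j+\tfrac12(\sqrt{a_i}\,\kappa'(v_{ij}))_i\big).\tag{A.4}$$

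Finally, let $\phi_\tau(g)=g/\sqrt{1-\tau g^2}$ and $\mathcal B=\{i:\max_{j\le r}g_{ij}^2\le\log m\}$.

**Lemma 1 (good event).** *With probability at least $1-1/P$, the following hold at initialization.*

1. *$\|W\|^2\lesssim\delta^{20}\epsilon$, $|\sum_ia_iv_i|\le\delta^5$, and $|\sqrt d\,v_{ij}-g_{ij}|\le d^{-1/3}$.*
2. *The empirical means and second moments of $(g_{ij})_{j\le r}$ are within $m^{-1/3}$ of their expectations, and $|\mathcal B^c|\le m^{2/3}$.*
3. *The $i_j$ are distinct, $1.9\log m\le G_j\le3\log m$, and $g_{ij}^2\le G_j-P^{-5}$ for $i\ne i_j$.*
4. *Let $F_i$ be a product of at most six factors $\phi_\tau(g_{ij})$ or $\phi_\tau'(g_{ij})^{\pm1}$, each with its own $j$ and its own $\tau\in[0,0.6/\log m]$. Uniformly over these choices, $\frac1m\sum_{i\in\mathcal B}F_i$ is within $m^{-1/3}$ of its expectation.*

*Proof.* Items 1 and 2 follow from standard bounds for Gaussian vectors and matrices, and from Markov's inequality.

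In item 3, the range of $G_j$ follows from Gaussian tails, and two of the $i_j$ coincide with probability at most $r^2/m$. For the gap, condition on the second largest $g_{ij}^2$, which exceeds $1$ with overwhelming probability. The $\chi_1^2$ law has bounded hazard rate on $[1,\infty)$. So the gap fails for some $j$ with probability $O(rP^{-5})=O(P^{-3})$.

In item 4, the summands and their $\tau$-derivatives are bounded by powers of $\log m$. Apply Hoeffding's inequality on a grid of mesh $1/m$. ∎

We work on this event from now on.

**Lemma 2.** *Up to time $T$ we have $\|M\|_F+|e|\lesssim1$, and*
$$|h_i|+|\Gamma_i|+|\nabla U(v_i)|\lesssim\varrho_i:=|e|+v_i^\top(\Lambda+M)v_i.$$
*If $k_1>0$, then*
$$\dot e=-\tfrac{k_1}2(\operatorname{tr}M+3M)e+O(1).\tag{A.5}$$
*In particular, $|e|\lesssim\epsilon+\exp(-k_1St/6)$ as long as $\operatorname{tr}M\ge S/3$.*

*Proof.* Initially $\|M\|_F^2\le\|W\|^2S\lesssim\delta^{20}$. Since $\kappa(x)\lesssim x^2$, this gives $\mathcal R(0)\lesssim1$. The risk does not increase, so (2) yields the first claim. The second follows from $|\kappa(x)|+|\kappa'(x)|\lesssim x^2$.

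For (A.5), differentiate $\sum_ia_iv_i$ using (A.3). The terms containing $k_1$ give the linear part. The others are $E(\boldsymbol\lambda-e)$ and a sum of norm at most
$$C\sum_ia_iv_i^\top(\Lambda+M)v_i=C\operatorname{tr}\big((\Lambda+M)M\big)\lesssim1.\tag{A.6}$$
∎

## B Proofs for Main Results

### B.1 The first two phases

Put $t_1=10\log d/\lambda_r\prec1$ and $\ell_j(t)=d^{-1/2}\exp\int_0^tE_{jj}$.

**Proposition 1.** *On $[0,t_1]$, formula (3) holds with all indicators equal to one and with error $\tilde O(\delta)$. On this interval $v_{ij}=\tilde O(\sqrt\epsilon)$, $a_i=\rho(1+\tilde O(\epsilon))$ and $\|W_\perp\|^2\lesssim\delta^{20}\epsilon$. At time $t_1$,*
$$v_{ij}/\ell_j=g_{ij}+\tilde O(\delta^{10}),\qquad E_{jl}=\tilde O(\epsilon)\quad(j,l\le r).$$

*Proof.* In this proof $\langle\cdot\rangle$ is the average over neurons with weights $a_i/\operatorname{tr}M$. Let
$$p=\chi\langle v\rangle,\quad z_{ij}=(v_{ij}-p_j)/\ell_j,\quad C_{jl}=\langle z_jz_l\rangle,\quad D_j=\ell_j^2\operatorname{tr}M.$$
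We argue up to the first failure of
$$|z_{ij}-g_{ij}|\le\delta,\qquad \rho/2\le a_i\le2\rho,\qquad \|W_\perp\|\le2\|W_\perp(0)\|,\qquad \ell_j\ge\tfrac1{2\sqrt d}.$$

By Lemma 2, $|p|\lesssim\epsilon$ and $\ell_j^2\lesssim\epsilon$. Hence $v_{ij}=\tilde O(\sqrt\epsilon)$, and $\varrho:=\max_i\varrho_i=|e|+\tilde O(\epsilon)$ has integral $\tilde O(\epsilon)$. By (A.3), and by (A.4) with $H\succeq-C\varrho I$, the bounds on $a_i$ and $W_\perp$ improve to those claimed.

We have
$$M_{jl}=\operatorname{tr}M\,(p_jp_l+\ell_j\ell_lC_{jl}),\qquad M_{j\perp}=-p_je_\perp+\ell_j\sum_ia_iz_{ij}v_{i\perp}.$$
The last sum is $O(\sqrt S\|W_\perp\|)=O(\delta^{10})$. Also $|\partial_jU(v_i)|\lesssim\varrho\max_{i'}|v_{i'j}|$. Centering removes the term $\frac{k_1}2e$ from (A.3), so
$$\dot z_{ij}=-\sum_{l\ne j}D_lC_{jl}z_{il}+\tilde O\big(\chi\sqrt{\epsilon^3d}+\delta^{10}+\varrho(1+\chi\epsilon\sqrt d)\big).$$
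The error has integral $\tilde O(\delta^{10})$. Up to an error of the same size, for $j\ne l$,
$$\dot C_{jl}=-(D_jC_{jj}+D_lC_{ll})C_{jl}-2\sum_{k\ne j,l}D_kC_{jk}C_{kl}.$$
Sum the resulting inequalities for $|C_{jl}|$ over all pairs. Since $C_{jj}\ge1/2$ and $C_{kl}=\tilde O(\delta)$ for $k\neq l$, the first term absorbs the second. Thus $\int D_l|C_{jl}|=\tilde O(\delta^{10})$, and $z_{ij}=g_{ij}+\tilde O(\delta^{10})$.

It follows that $E_{jj}=\lambda_j-S\ell_j^2+\tilde O(\delta^{10})$. Solving the linear equation for $(S\ell_j^2)^{-1}$ gives
$$S\ell_j^2=\frac{\lambda_j(1+\tilde O(\delta^{10}))}{1+\lambda_j(d/S)\exp(-2\lambda_jt)}.$$
So none of the four conditions fails before $t_1$.

We now evaluate (2). By (A.5), $e=\chi\exp(-k_1St/2)\boldsymbol\lambda+\tilde O(\delta^5)$. The entries of $E$ other than the $E_{jj}$, $j\le r$, have Frobenius norm $\tilde O(\delta^{10})$. Moreover
$$\Big\|\sum_ia_i\Phi(v_i)\Big\|^2=\tilde O(\|M_{\perp\perp}\|_F^2+S^2\epsilon^4)=\tilde O(\delta^{20}).$$
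This proves (3).

On $[t_1/2,t_1]$ we have $\varrho=\tilde O(\epsilon)$, and the top $r\times r$ block $M_\parallel$ is at least $\frac{\lambda_r}2I$. By (A.2),
$$\dot E_\parallel=-E_\parallel M_\parallel-M_\parallel E_\parallel+\tilde O(\epsilon).$$
Hence $E_\parallel(t_1)=\tilde O(\epsilon)$. Finally $p_j/\ell_j=\tilde O(\sqrt\epsilon)$ at $t_1$. ∎

### B.2 The third phase

Write $u_j=v_{i_j}$, with coordinates $u_{jl}$. Feature $j$ is *released* at the first time $T_j$ when $u_{jj}^2=1/2$, and is *waiting* before then. Let $\mathcal D$ and $\mathcal W$ be the current sets of released and waiting features.

Neuron $i_j$ is a *candidate* if $j\in\mathcal W$, and a *specialist* if $j\in\mathcal D$. The remaining neurons form the *reservoir* $I_0$. The reservoir and the candidates form the set $I$ of *light* neurons. Put $B_j=\sum_{i\in I_0}w_{ij}^2$.

For $j\in\mathcal W$ and $i\in I$, define
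$$z_{ij}=\frac{v_{ij}}{\ell_j},\qquad \tau_j=4k_4\lambda_j\int_{t_1}^t\ell_j^2,\qquad \hat g_{ij}=\phi_{\tau_j}^{-1}(z_{ij})=\frac{z_{ij}}{\sqrt{1+\tau_jz_{ij}^2}}.$$
Let $q_i^2=\sum_{j\in\mathcal W}v_{ij}^2$ and $q=\max_{i\in I}q_i$.

For $k\in\mathcal D$, define
$$\varpi_k=\frac1{1+t-T_k},\quad \omega_k=w_{i_kk},\quad A_k=\omega_k^2,\quad Y_{kj}=w_{i_kj}\ (j\ne k),\quad Y_{k\perp}=w_{i_k\perp}.$$
Note that $\epsilon\prec\varpi_k$. The off-diagonal errors are collected in
$$\zeta=\sum_{j\ne l}|M_{jl}|+\sum_{k\in\mathcal D,\,j\ne k}|Y_{kj}|+\delta^{-2}\Big(\sum_j|M_{j\perp}|+\sum_{k\in\mathcal D}|Y_{k\perp}|\Big),\qquad \zeta_{\mathcal W}=\sum_{k\in\mathcal D,\,j\in\mathcal W}\big(|M_{jk}|+|Y_{kj}|\big).$$

**Proposition 2.** *The following hold on $[t_1,T]$.*

- **(H1)** *$\|W_\perp\|\le\delta^5\sqrt\epsilon$ and $\|e\|_2\le\delta^2\sqrt\epsilon$. Also $E_{jj}\le\delta$ for all $j$, and $\rho/2\le a_i\le R\rho$ for $i\in I$.*
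- **(H2)** *$\|q\|_2\le R$. For $j\in\mathcal W$, we have $E_{jj}\ge-\delta$ and $|\hat g_{ij}-g_{ij}|\le\sqrt\delta$ for $i\in I_0\cup\{i_j\}$. The other candidates satisfy $|\hat g_{ij}|\le|g_{ij}|+\sqrt\delta$.*
- **(H3)** *For $k\in\mathcal D$, we have $B_k\le R\varpi_k\wedge(\lambda_k+\sqrt\delta)$ and $\nu_k:=\max_{i\in I}|v_{ik}|\le\delta\wedge\sqrt{R\epsilon/\varpi_k}$. Also $u_{kk}^2\ge1/4$, and $|u_{kj}|\le\delta$ for $j\ne k$.*
- **(H4)** *$\|\zeta\|_2+\|\zeta\|_\infty+\|\zeta_{\mathcal W}\|_1\le R\sqrt\epsilon$.*

*Moreover, with $\bar T_j=S/(4k_4\lambda_j^2G_j)$:*

- *(a) If $j$ is released, then $T_j=(1+O(1/\log d))\bar T_j$. If $j$ is waiting at time $t$, then $t\le(1+O(1/\log d))\bar T_j$.*
- *(b) If $j$ is still waiting at time $t+\sqrt S/2\le T$, then $u_{jj}^2(t)\le\delta$.*
- *(c) For $k\in\mathcal D$, $|E_{kk}|+|a_{i_k}-\lambda_k|=\tilde O(\varpi_k)$.*
- *(d) $\|\sum_{i\in I}a_i\Phi(v_i)\|^2=\tilde O(\delta)$.*

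The proof is in Appendix C.

### B.3 Proof of Theorem 1

For features not released by time $T$, set $T_j=T\vee\bar T_j$. By (a), every $T_j$ has the claimed form. Proposition 1 covers $t\le t_1$.

At a later admissible time, $\varpi_k\le\sqrt\epsilon$ for all $k\in\mathcal D$. The alignment claims follow from (H1), (H3), (b), (c), bound (C.1) below, and $a_{i_k}(1-u_{kk}^2)\le\zeta^2$.

In (2), we have $|e|\lesssim\epsilon$ and $\|E\|_F=\tilde O(\delta)$, using $\|M_{\perp\perp}\|_F^2\le\|W_\perp\|^2\operatorname{tr}M$. Since $\kappa$ is even and Lipschitz,
$$\|\lambda_k\Phi(\theta_k)-a_{i_k}\Phi(u_k)\|=\tilde O(\varpi_k+\zeta).$$
The $\Phi(\theta_j)$ are orthogonal with squared norm $\bar\kappa$. So (d) gives $\mathcal R=\bar\kappa\sum_{j\in\mathcal W}\lambda_j^2+\tilde O(\sqrt\delta)$. The first two terms of (3) are negligible after $t_1$, and $\tilde O(\sqrt\delta)\le d^{-10c}$. ∎

### B.4 Proof of Theorem 2

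Stop the iteration if some $a_i$ leaves $[\rho/4,d]$. Before stopping, every fixed conditional $L^p$ norm of the stochastic gradient is at most $d^C$ for large $d$, with $C$ independent of $K$ and $p$. The assumption $\sum p^{1+\iota}k_p<\infty$ makes $\kappa'$ Hölder continuous of order $\iota$. Hence $\nabla\mathcal R$ is $\iota$-Hölder on this region, with constant $d^C$.

Group the steps into blocks of length $L=\lceil\eta^{-1/2}\rceil$. Apply Burkholder's and Markov's inequalities with a large moment, and take a union bound. With probability $1-d^{-1}$, all gradients are at most $d^{C+2}$, and all partial noise sums within a block are at most $d^{C+2}\sqrt L$.

The linear interpolation of the block endpoints therefore solves the flow with velocity error $d^{O(1)}(L^{-1/2}+(\eta L)^\iota)$. For large $K$ this is at most $d^{-K_1}$. The estimates for perturbed flows give $\rho/2\le a_i\lesssim1$ along the interpolation, so by induction over blocks the iteration never stops. Each iterate is within $d^{O(1)}\eta L$ of the interpolation. ∎

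### B.5 Proof of Corollary 1

The excluded windows have total length at most $2r\sqrt S=o(S/\log m)$. Monotonicity of the risk lets us ignore them.

Let $\alpha>1/2$. For fixed $j$ we have $\lambda_j^2\to j^{-2\alpha}/Z_\alpha$, and $G_j/(2\log m)\to1$ in probability. The three limits follow from (3) by dominated convergence.

At time $\bar t\,\mathsf T_2$, the $j$th quadratic term is $(1-o(1))\lambda_j^2$ if $\bar tj^{-\alpha}\le0.9$. It is at most $d^{-0.1}\lambda_j^2$ if $\bar tj^{-\alpha}\ge1.1$. By Lemma 1(3), $0.6\,j^{2\alpha}\le T_j/\mathsf T_3\le1.1\,j^{2\alpha}$. Summing the tails gives both uniform estimates.

For $\alpha<1/2$, the measure $\sum_j\lambda_j^2\delta_{j/r}$ converges to the law on $[0,1]$ with distribution function $x^{1-2\alpha}$. In the stated time unit, $T_j=(1+o(1))(j/r)^{2\alpha}\cdot2\log m/G_j$. The $G_j$ are identically distributed, so the features whose last factor is not close to one have vanishing expected weight. ∎

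## C Deferred Proof of Proposition 2

We assume (H1)–(H4) on an interval $[t_1,t']$ with $t'\le T$, and improve each bound strictly. All time norms refer to this interval. The bounds hold strictly at $t_1$ by Proposition 1. The improved bounds also give the new conditions strictly at each release. The proposition then follows by continuity.

Define
$$b=\epsilon+q^2+\sum_{k\in\mathcal D}\varpi_k,\qquad \mathsf E_2=\delta^{-1}|e|+\delta\zeta+\delta\sqrt{\epsilon b},\qquad \mathsf E_1=\sqrt b\,\mathsf E_2+\zeta^2+\delta\zeta_{\mathcal W}.$$
By Lemma 2, $|e|\lesssim\epsilon$. Since $\|b\|_1+\|b\|_\infty=\tilde O(1)$, Cauchy–Schwarz gives
$$\|\mathsf E_2\|_2+\|\mathsf E_2\|_\infty+\|\mathsf E_1\|_1=\tilde O(\delta\sqrt\epsilon),\qquad \|\mathsf E_2\|_1=\tilde O(\delta),\qquad \mathsf E_1=\tilde O(\mathsf E_2).$$
We often use $\rho\le\delta\epsilon\le\mathsf E_2$ and $\rho\sqrt b\le\delta\sqrt\epsilon\,b\le\mathsf E_1$.

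For $j\in\mathcal W$ we have $\tau_j<\hat g_{i_jj}^{-2}\le0.6/\log m$. Also $B_j\lesssim1$ forces $\ell_j^2\lesssim\epsilon$. By the gap in Lemma 1(3),
$$|z_{ij}|\prec1,\qquad |v_{ij}|\prec\sqrt\epsilon\qquad(j\in\mathcal W,\ i\in I\setminus\{i_j\}).\tag{C.1}$$

Put $y_j=(w_{ij})_{i\in I_0}$, $n=(\sqrt{a_i})_{i\in I_0}$ and $X_{jl}=\langle y_j,y_l\rangle$. For $j\ne l$,
$$M_{jl}=X_{jl}+\omega_lY_{lj}+\omega_jY_{jl}+\tilde O(\zeta^2+\rho),\qquad M_{jj}=B_j+A_j+\tilde O(\zeta^2+\rho).\tag{C.2}$$
Here $\omega$ and $A$ are read as zero for waiting features. If $j$ is waiting, $\rho$ improves to $\rho q$, so the errors are $\tilde O(\mathsf E_1)$. If $k_1>0$, the identity
$$\lambda_j-e_j=\langle n,y_j\rangle+\sum_k|w_{i_k}|\,w_{i_kj}\tag{C.3}$$
shows that $|\langle n,y_j\rangle|\lesssim1$.

### C.1 Specialists

Fix $k\in\mathcal D$. Write $a=a_{i_k}$, $u=u_{kk}$ and $\xi_{ik}=\langle v_i,u_k-u\theta_k\rangle$. The hypotheses give $a(1-u^2)\le\zeta^2$, and
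$$\sum_{i\in I}a_iv_{ik}^2=\tilde O(\varpi_k),\qquad \sum_{i\in I}a_i\xi_{ik}^2=\tilde O(\delta^2),\qquad \sqrt a\,|\xi_{ik}|\le\delta\zeta+\zeta_{\mathcal W}\quad(i\in I).$$
For another released feature $l$, we have $|\langle u_k,w_{i_l}\rangle|\lesssim\delta$ and $|\langle w_{i_k},w_{i_l}\rangle|\lesssim\zeta$.

Let $U^k$ be $U$ without the terms of teacher $k$ and neuron $i_k$. Using $|\langle u_k,v_i\rangle|\le|v_{ik}|+|\xi_{ik}|$ and the kernel bounds, we obtain the following $\tilde O$-estimates at $u_k$.

| Quantity | Other teachers | Other specialists | Light neurons | Total |
|---|---|---|---|---|
| $U^k,\ \nabla U^k$ | $\delta^3$ | $\delta^2$ | $\nu_k\varpi_k+\delta^2$ | $\delta^2$ |
| $\sqrt a\,\partial_lU^k$, $l\in\mathcal D\setminus\{k\}$ | $\delta^2\zeta$ | $\delta\zeta$ | $\delta(\nu_k\varpi_k+\delta^2\zeta)$ | $\mathsf E_2$ |
| $\sqrt a\,\partial_jU^k$, $j\in\mathcal W$ | $\delta^2\zeta_{\mathcal W}$ | $\zeta^2$ | $\sqrt\epsilon(\nu_k\varpi_k+\delta^2\zeta)+\rho q$ | $\mathsf E_1$ |
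| $aU^k,\ a\langle\nabla U^k,u_k\rangle,\ a\,\partial_kU^k$ | $\zeta^2$ | $\zeta^2$ | $\nu_k^2\varpi_k+\zeta^2$ | $\epsilon\wedge\mathsf E_2$ |

In the same way,
$$\sum_{i\ne i_k}N_{i_ki}^2=\tilde O(\nu_k^4\varpi_k+\zeta^2)=\tilde O(\epsilon\wedge\mathsf E_2),\qquad \Theta_k:=N_{i_ki_k}=\lambda_k\psi(u)+\bar\kappa a+\tilde O(\delta^2)\gtrsim\lambda_k.\tag{C.4}$$
Insert these bounds in (A.2), and use $\frac{\kappa'(u)}{2u}-\psi(u)=\bar\kappa+O(1-u^2)$. This yields
$$\dot A_k=2A_k\big(E_{kk}+\bar\kappa(\lambda_k-A_k)\big)+\tilde O(\epsilon\wedge\mathsf E_2),\tag{C.5}$$
$$\dot Y_{kj}=(E_{jj}-\Theta_k)Y_{kj}-\omega_kM_{jk}+\begin{cases}\tilde O(\mathsf E_2),&j\in\mathcal D,\\ O(|e|)+\tilde O(\mathsf E_1),&j\in\mathcal W.\end{cases}\tag{C.6}$$

*Growth of the mass.* Let $c_1$ be a small constant. Whenever $a\le c_1\lambda_k$, (H3) and (C.2) give $E_{kk}\ge-2c_1\lambda_k$. Then
$$\frac{\dot a}{2a}=E_{kk}u^2+\lambda_k\kappa(u)-\bar\kappa a+\tilde O(\delta^2)\gtrsim\lambda_k.$$
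So $a$ reaches $c_1\lambda_k$ within time $\prec1$ and never falls below it. We call this moment *takeoff*.

Before takeoff, $\Gamma':=E_{kk}u^2+\frac12\lambda_ku\kappa'(u)\gtrsim\lambda_k$. The self-interaction is radial and cancels in (A.3). Therefore
$$\tfrac d{dt}u^2=2(1-u^2)\Gamma'+\tilde O(\delta^2),\qquad \tfrac d{dt}|u_{kj}|\le\tilde O(\delta^2).$$
So $u^2\ge1/2$, and $|u_{kj}|$ grows by at most $\tilde O(\delta^2)$. After takeoff, $1-u^2\prec\zeta^2$. This improves the bounds on $u_k$ in (H3), since $u_{kj}(T_k)=\tilde O(\delta^2)$ by (C.1) and Section C.6.

After takeoff, (C.2) and (C.5) give
$$\tfrac d{dt}(\lambda_k-A_k)=-2(1+\bar\kappa)A_k(\lambda_k-A_k)+\tilde O(\varpi_k).$$
Before takeoff, $1\prec\varpi_k$. This proves (c).

### C.2 Light neurons

Write $U(v)=\sum_{j\in\mathcal W}\lambda_j\kappa(\langle v,\theta_j\rangle)+U_{\mathcal D}(v)+U_I(v)$. Here $U_{\mathcal D}$ contains the released teachers and the specialists, and $U_I$ contains the light neurons. Fix $i\in I$.

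Pair each released teacher with its specialist. By (A.1) and (c),
$$|U_{\mathcal D}(v_i)|+|\nabla U_{\mathcal D}(v_i)|=\tilde O\Big(\sum_{k\in\mathcal D}\big[\varpi_k|v_{ik}|^3+(\delta\zeta+\zeta_{\mathcal W})v_{ik}^2+\zeta^2|\xi_{ik}|\big]\Big).$$
By (H3) this is $\tilde O(\delta\mathsf E_2)$, and its $\ell^2$ norm over $i$ with weights $a_i$ is $\tilde O(\mathsf E_1)$. For $j\in\mathcal W$ we have directly
$$|\partial_jU_{\mathcal D}(v_i)|\lesssim\sum_{k\in\mathcal D}|\langle v_i,w_{i_k}\rangle||Y_{kj}|\lesssim\delta\zeta_{\mathcal W}.$$

For $U_I$, use $|\langle v_i,v_{i'}\rangle|^p\prec\langle v_{i\perp},v_{i'\perp}\rangle^2+\sum_j|v_{ij}v_{i'j}|^p$ for $p=3,4$. This gives
$$\sum_{i'\in I}a_{i'}|\langle v_i,v_{i'}\rangle|^p=\tilde O(\delta\epsilon+\epsilon^{p/2-1}q_i^p).\tag{C.7}$$
The case $p=4$ proves (d). It also bounds $U_I(v_i)$ and $\langle\nabla U_I(v_i),v_i\rangle$ by $\tilde O(\mathsf E_2)$.

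The case $p=3$ bounds $\partial_jU_I(v_i)$ by $\tilde O(\delta\mathsf E_2+\mathsf E_1)$ if $j\in\mathcal D$, and by $\tilde O(\mathsf E_1)$ if $j\in\mathcal W$. In the latter bound, the candidate $i_j$ contributes $\tilde O(\rho q)$.

Next, apply Schur's test on $I_0\times I_0$ with test vector $n$. The reservoir contributes $\tilde O(\delta\epsilon\sqrt{B_j})$ to the norm of $(\sqrt{a_i}\,\partial_jU_I(v_i))_{i\in I_0}$. By (C.7), each candidate contributes $\tilde O(\rho\sqrt b)$.

Finally, $v_i^\top Ev_i=\tilde O(\mathsf E_2+\delta q_i^2)$ by the hypotheses and (c). We conclude that
$$h_i=-\sum_{j\in\mathcal W}\lambda_j\psi(v_{ij})+\tilde O(\mathsf E_2),\qquad \Gamma_i=\Gamma_i^0+\tilde O(\mathsf E_2+\delta q_i^2),\tag{C.8}$$
where $\Gamma_i^0=\frac12\sum_{j\in\mathcal W}\lambda_jv_{ij}\kappa'(v_{ij})\in[0,Cq_i^4]$. In the reservoir this gives $\dot a_i/a_i=\tilde O(\mathsf E_2)$, so $a_i=\rho(1+\tilde O(\delta))$. The reservoir rows satisfy
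$$\dot y_j=\tfrac{k_1}2e_jn+\sum_{k\le r}E_{jk}y_k+\mathbf 1_{j\in\mathcal W}\,2k_4\lambda_j(\sqrt{a_i}\,v_{ij}^3)_{i\in I_0}+\tilde O(\mathsf E_1+\mathsf E_2\sqrt{B_j}).\tag{C.9}$$
The cubic term has norm $\prec\epsilon$. The error includes $\|W_\perp\||M_{j\perp}|$, and it is $\tilde O(\mathsf E_1)$ when $j\in\mathcal D$.

### C.3 Diagonal entries, linear residual and irrelevant directions

*Diagonal entries.* By (C.9),
$$\dot B_j=2E_{jj}B_j+\tilde O(\mathsf E_2+\epsilon\mathbf 1_{j\in\mathcal W}).\tag{C.10}$$
While $j$ waits, (C.2) and damping give $\|E_{jj}\|_\infty=\tilde O(\delta\sqrt\epsilon)$ and $\|E_{jj}\|_1=\tilde O(1)$.

For $k\in\mathcal D$, put $x=\lambda_k-A_k-B_k=E_{kk}+\tilde O(\mathsf E_2)$. By (C.5) and (C.10),
$$\dot x=-2\big((1+\bar\kappa)A_k+B_k\big)x-2\bar\kappa A_kB_k+\tilde O(\mathsf E_2).$$
By (H1), $A_k+B_k\ge\lambda_k/2$. So after release the positive part satisfies
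$$\|E_{kk}^+\|_\infty=\tilde O(\delta\sqrt\epsilon),\qquad \|E_{kk}^+\|_1=\tilde O(\delta).$$
Then (C.10) gives $B_k\le\lambda_k+\tilde O(\delta)$.

*Linear residual.* Let $k_1>0$ and differentiate (C.3). We have $|\dot n|=\tilde O(\sqrt S\,\mathsf E_2)$. Candidates contribute $\tilde O(\rho)$. Specialists contribute $\tilde O(b+\zeta+\mathsf E_2)$, by (C.4)–(C.6) and (c). Hence
$$\dot e_j=-\tfrac{k_1}2|n|^2e_j-\mathbf 1_{j\in\mathcal W}\,2k_4\lambda_j\sum_{i\in I_0}a_iv_{ij}^3+o_j,\qquad \|o_j\|_1=\tilde O(\delta\sqrt S).\tag{C.11}$$
The cubic sum is $\prec\sqrt\epsilon$, so $\|e_j\|_1\prec\sqrt\epsilon$. Next, $e_\perp=-W_\perp\bar n$, and (A.4) gives
$$\dot e_\perp=-\tfrac{k_1}2(\operatorname{tr}M)e_\perp+W_\perp\big(W^\top(\boldsymbol\lambda-e)+N\bar n-\dot{\bar n}\big).$$
The vector multiplying $W_\perp$ is $O(1)$, because $\sum_ia_i\varrho_i^2\lesssim1$ by (A.6). Thus $\|e_\perp\|_1\prec\delta^5\sqrt\epsilon$. Altogether,
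$$\|e\|_1\prec\sqrt\epsilon,\qquad \|e\|_2\prec\epsilon^{3/4}\le\delta^5\sqrt\epsilon.$$

*Irrelevant directions.* By (C.8), the light block of $N$ is at least $-\tilde O(\mathsf E_2)I$. By (C.4), the specialist block is $\gtrsim\lambda_rI$, and the mixed block has squared norm $\tilde O(\mathsf E_2)$. So $H\succeq-\tilde O(\mathsf E_2)I$, and $\|W_\perp\|\le2\|W_\perp(t_1)\|$.

For $j\in\mathcal W$, write $M_{j\perp}=W_\perp\bar y_j$ and eliminate $H\bar y_j$ using (A.4):
$$\dot M_{j\perp}=-\lambda_jM_{j\perp}+\tfrac{k_1}2\lambda_je_\perp+W_\perp\big(2\dot{\bar y}_j-\tfrac12\lambda_j(\sqrt{a_i}\,\kappa'(v_{ij}))_i\big).$$
The vector multiplying $W_\perp$ has $L^1$ norm $\tilde O(1)$. For its reservoir entries use (C.9), and for its specialist entries use (C.6). Its candidate entries are $\sqrt\rho\,\tilde O(q+\zeta+\mathsf E_2)$. Since also $|M_{j\perp}|\lesssim\|W_\perp\|$, the $L^1$, $L^2$ and $L^\infty$ norms of $M_{j\perp}$ during waiting are $\tilde O(\delta^5\sqrt\epsilon)$.

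For $k\in\mathcal D$, we have $M_{k\perp}=\omega_kY_{k\perp}+\tilde O(\delta^5\sqrt{\epsilon b})$. By (A.2) and (C.4),
$$\tfrac d{dt}|Y_{k\perp}|\le-\Theta_k|Y_{k\perp}|+\tilde O(|e|+\delta^5\sqrt{\epsilon b}).$$
The initial value is $\tilde O(\sqrt\rho)$. So $Y_{k\perp}$ and $M_{k\perp}$ have $L^2$ and $L^\infty$ norms $\tilde O(\delta^5\sqrt\epsilon)$.

### C.4 Waiting features

Here $\langle\cdot\rangle=\frac1m\sum_{i\in I_0}$. By Lemma 1, (H2) and (C.1), $\langle z_j^2\rangle=1+O(1/\log d)$. Since $B_j=\lambda_j+\tilde O(\delta)$,
$$\ell_j^2=\epsilon\lambda_j\big(1+O(\tfrac1{\log d})\big),\qquad \dot\tau_j=4k_4\epsilon\lambda_j^2\big(1+O(\tfrac1{\log d})\big).\tag{C.12}$$
Also $\tau_j=\hat g_{i_jj}^{-2}-z_{i_jj}^{-2}$. The first term is $G_j^{-1}+O(\sqrt\delta)$, and the second is $O(\epsilon)$ at release. This proves (a).

*Pulling back along the cubic flow.* Add an index $0$ that is always waiting, with $z_{i0}=1$. Put
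$$\mu_{jk}=M_{jk}\ell_k/\ell_j,\qquad \mu_{j0}=-k_1e_j/(2\ell_j).$$
Let $\Delta=\max_{j\ne k}\int|\mu_{jk}|$. Each integral involving $\mu_{jk}$ runs over the times when both indices wait.

With $J_{ij}=(1+\tau_jz_{ij}^2)^{-3/2}\le1$, we have $\frac d{dt}\hat g_{ij}=J_{ij}(\dot z_{ij}-\frac12\dot\tau_jz_{ij}^3)$. The subtracted term cancels the cubic part of $\frac12\lambda_j\kappa'(v_{ij})$. Using $J_{ij}z_{ij}^3=\hat g_{ij}^3$ for the remainder, (A.3) and Section C.2 give
$$\tfrac d{dt}\hat g_{ij}=-J_{ij}\sum_{k\ne j}\mu_{jk}z_{ik}-J_{ij}z_{ij}\Gamma_i^0+\tilde O\Big(\mathsf E_2+\delta q^2+\frac{\mathsf E_1+|M_{j\perp}|}{\sqrt\epsilon}\Big).$$
The last term has integral $\tilde O(\delta)$. For $i\in I_0\cup\{i_j\}$ we have $q_i\prec\sqrt\epsilon+|v_{ij}|$, so the middle term is $\prec\epsilon q^2$. For these neurons,
$$\hat g_{ij}=g_{ij}-\sum_{k\ne j}\int\mu_{jk}J_{ij}z_{ik}+\tilde O(\delta).\tag{C.13}$$

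*Cancellation.* We claim that for waiting $j\ge1$ and waiting $l\ne j$, possibly $l=0$,
$$|\langle z_j^3z_l\rangle|\le C\Delta+\tilde O(\delta),\tag{C.14}$$
with $C$ independent of $r$.

Neurons outside $\mathcal B$ contribute $\tilde O(m^{-1/3})$. For $i\in\mathcal B$, abbreviate $\phi_j=\phi_{\tau_j}(g_{ij})$, $\phi'_j=\phi'_{\tau_j}(g_{ij})$ and $\phi_0=1$. Since $\tau_jg_{ij}^2\le0.6$, Taylor's formula and (H2) give
$$z_{ij}^3z_{il}=\phi_j^3\phi_l+3\phi_j^2\phi_j'\phi_l\,(\hat g_{ij}-g_{ij})+\phi_j^3\phi_l'\,(\hat g_{il}-g_{il})+\tilde O(\delta).$$
The third term is absent if $l=0$.

Insert (C.13). Under the integrals, replace $J_{ij}z_{ik}$ by $\phi_k/\phi_j'$, and likewise with $l$ in place of $j$. This costs $\tilde O(\sqrt\delta)\Delta$. The coefficients $\mu$ and the clocks $\tau$ do not depend on $i$. So Lemma 1(4) replaces each remaining average by its Gaussian expectation, at total cost $\tilde O(m^{-1/3})(1+\Delta)$.

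Now $\phi_\tau$ is odd, $\phi_\tau'$ is even, and $\mathcal B$ is invariant under sign changes. Hence the first term has mean zero. In the second term only $k=l$ survives, and in the third only $k=j$. Both surviving expectations are $O(1)$, because $|\phi_\tau(g)|\lesssim|g|$ and $\phi_\tau'\asymp1$ on $\mathcal B$. This proves (C.14).

*Closing the feedback.* For waiting $j\ne l$, (C.2), (C.9), (C.12) and (C.14) give
$$\tfrac d{dt}|X_{jl}|\le-\tfrac12(\lambda_j+\lambda_l)|X_{jl}|+C\sqrt{\lambda_j\lambda_l}\,(\dot\tau_j+\dot\tau_l)\Delta+\tilde O(\mathsf E_2).\tag{C.15}$$
Since $|\mu_{jl}|\lesssim|M_{jl}|(\lambda_j+\lambda_l)/\sqrt{\lambda_j\lambda_l}$, integration yields
$$\int|\mu_{jl}|\le C(\tau_j+\tau_l)\Delta+\tilde O(\delta).$$
Similarly, (C.11) yields $\int|\mu_{j0}|\le C\tau_j\Delta+\tilde O(\delta)$. As $\tau_j\lesssim1/\log d$, we conclude that $\Delta=\tilde O(\delta)$.

By (C.15), the entries $M_{jl}$ of waiting pairs now have $L^2$ and $L^\infty$ norms $\tilde O(\delta\sqrt\epsilon)$. By (C.13), $\hat g_{ij}=g_{ij}+\tilde O(\delta)$ on $I_0\cup\{i_j\}$.

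For another candidate $i=i_k$, the term with $\Gamma_i^0$ decreases $|\hat g_{ij}|$. The one term not covered by (C.1) satisfies
$$\int|\mu_{jk}z_{ik}|\prec\|M_{jk}\|_2\|q\|_2/\sqrt\epsilon=\tilde O(\delta).$$
Hence $|\hat g_{ij}|\le|g_{ij}|+\tilde O(\delta)$.

*The candidate's own coordinate.* Put $u=u_{jj}$ and $z=z_{i_jj}$, so that $|z|\ge1$. The estimates above give
$$\tfrac d{dt}\log|z|=\lambda_j(1-u^2)\frac{\kappa'(u)}{2u}+o,\qquad \|o\|_1=\tilde O(\delta).$$
Thus $Z=z^2\exp(-2\int o)$ satisfies $\dot Z\gtrsim\lambda_ju^2Z$ and $u^2\asymp\epsilon\lambda_jZ$. It follows that
$$\lambda_j\int u^2\lesssim\log d,\qquad \lambda_j\int u^4\lesssim1,$$
and that $j$ cannot wait longer than $C/(\lambda_j\delta)$ once $u^2\ge\delta$. This proves (b), and $\|q\|_2\prec1$. By (C.8), it also gives $(1-o(1))\rho\le a_{i_j}\lesssim\rho$.

### C.5 Pairs containing a released feature

*One feature waiting.* Let $j\in\mathcal W$ and $l\in\mathcal D$, and write $X=X_{jl}$ and $Y=Y_{lj}$. By (C.6) and (C.9),
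$$\dot X=(E_{jj}+E_{ll})X-(B_j+B_l)M_{jl}+O(f),\qquad \dot Y=(E_{jj}-\Theta_l)Y-\omega_lM_{jl}+O(f),$$
where $f=|e|+P^C\epsilon\sqrt{B_l}+R^C\mathsf E_1$. We have $\|f\|_1\prec\sqrt{R\epsilon}$ and $f=\tilde O(\mathsf E_2)$.

Let $\mathcal L=X^2/(B_j+B_l)+Y^2$. By (C.10), the diagonal entries of $E$ enter the derivative of the first term through $(E_{jj}B_l+E_{ll}B_j)/(B_j+B_l)\le\delta$. With (C.2),
$$\tfrac12\dot{\mathcal L}\le-(X+\omega_lY)^2-\Theta_lY^2+\tilde O(\delta)\mathcal L+P^Cf\sqrt{\mathcal L}\le-P^{-C}\mathcal L+P^Cf\sqrt{\mathcal L}.$$
At time $T_l$, Section C.4 gives $\sqrt{\mathcal L}=\tilde O(\delta\sqrt\epsilon)$. By damping,
$$\|\zeta_{\mathcal W}\|_1\prec\sqrt{R\epsilon},\qquad \|\zeta_{\mathcal W}\|_2+\|\zeta_{\mathcal W}\|_\infty=\tilde O(\delta\sqrt\epsilon).\tag{C.16}$$

*Both features released.* Let $\lambda_*$ be the smallest coefficient released by time $t'$. There are at most $\lambda_*^{-2}$ released features. Write $C_*$ for any quantity of the form $C\lambda_*^{-C}$, so $C_*\prec1$. If $k_1>0$, then (a) gives $\lambda_*^2\gtrsim(\log d)^{-c}$. Hence in both cases
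$$C_*\chi\epsilon T=o(1).\tag{C.17}$$
This is the only place where the shorter horizon for $k_1>0$ is needed.

Let $\hat n=n/|n|$, $p_j=\chi\langle y_j,\hat n\rangle$ and $\tilde y_j=y_j-p_j\hat n$. Then $p_j^2\lesssim\chi\epsilon$. Put $\tilde X_{jl}=\langle\tilde y_j,\tilde y_l\rangle$ and $\tilde B_j=|\tilde y_j|^2$.

The projection removes the term $e_jn$ from (C.9). The motion of $\hat n$ adds a multiple of $\hat n$, which is orthogonal to every $\tilde y_l$, and an error $|p_j|\tilde O(\mathsf E_2)=\tilde O(\mathsf E_1)$. So for released $j$ and $l$, possibly equal,
$$\tfrac d{dt}\tilde X_{jl}=\sum_{k\le r}(E_{jk}\tilde X_{kl}+E_{lk}\tilde X_{kj})+\tilde O\Big(\mathsf E_1\sqrt{\tilde B_j+\tilde B_l}\Big).\tag{C.18}$$

For $j\ne l$ define
$$\Xi=\tilde B_j+\tilde B_l+\frac1T,\qquad \mathcal L_{jl}=\frac{\tilde X_{jl}^2}\Xi+Y_{jl}^2+Y_{lj}^2,\qquad Z=\tilde X_{jl}+\omega_lY_{lj}+\omega_jY_{jl}.$$
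Let $\mathcal L=\sum\mathcal L_{jl}$ and $\mathcal Q=\sum(\tilde X_{jl}^2+Y_{jl}^2+Y_{lj}^2)$, with sums over released pairs. By (C.2), $M_{jl}=Z+o$, where $|o|\le C\chi\epsilon+\tilde O(\mathsf E_2)$. By (C.6) and (C.18), the derivative $\frac12\dot{\mathcal L}_{jl}$ consists of the following terms.

1. The diagonal entries of $E$ contribute at most $(E_{jj}^++E_{ll}^+)\mathcal L_{jl}$.
2. The terms $-(\tilde B_j+\tilde B_l)M_{jl}$ in $\frac d{dt}\tilde X_{jl}$ and $-\omega M_{jl}$ in $\dot Y$ contribute $-(Z+o)(Z-x)$, where $x=\tilde X_{jl}/(T\Xi)$. This is at most $\frac12(-Z^2+o^2+x^2)$, and $x^2\le\mathcal L_{jl}/T$.
3. The terms with $\Theta$ and the errors in (C.6) contribute at most $-\frac12\Theta_jY_{jl}^2-\frac12\Theta_lY_{lj}^2+\tilde O(\mathsf E_2^2)$.
4. The errors in (C.18) contribute $\tilde O(\mathsf E_1)\sqrt{\mathcal L}$, because $|\tilde X_{jl}|\le\Xi$.
5. Every remaining term is a product of an off-diagonal entry of $M$ and an off-diagonal entry of $\tilde X$, with a common index $k$. Its coefficient is at most $|\tilde X_{jl}|/\Xi\le\sqrt{T\mathcal L}$. The products with $k\in\mathcal D$ sum to at most $C_*(\mathcal Q+\chi\epsilon^2)+\tilde O(\mathsf E_2^2)$. Those with $k\in\mathcal W$ sum to $\tilde O(\zeta_{\mathcal W}(\zeta+\epsilon))$.

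The negative terms in items 2 and 3 sum to at most $-c_2\lambda_*\mathcal Q$, for a constant $c_2>0$. As long as $T\mathcal L\le1/C_*$ for a suitable $C_*$, they absorb the multiple of $\mathcal Q$ in item 5. Then
$$\dot{\mathcal L}\le-c_2\lambda_*\mathcal Q+\Big(\frac1T+4\max_{k\in\mathcal D}E_{kk}^+\Big)\mathcal L+C_*\chi\epsilon^2+\tilde O(\mathsf E_2^2)+f'\sqrt{\mathcal L},$$
where $f'=\tilde O(\mathsf E_1+\sqrt T\,\zeta_{\mathcal W}(\zeta+\epsilon))$. By (C.16), $\|f'\|_1=\tilde O(\delta\sqrt\epsilon)$.

When a pair enters the sum we have $1/\Xi\prec1$. So it enters with $\mathcal L_{jl}=\tilde O(\delta^2\epsilon)$, by (C.16) and Section C.4. Grönwall's inequality gives
$$\sup\mathcal L+\int\mathcal Q\le C_*\chi\epsilon^2T+\tilde O(\delta^2\epsilon).$$
By (C.17), the condition $T\mathcal L\le1/C_*$ never fails.

Consequently, for released pairs, $M_{jl}$, $\tilde X_{jl}$ and $Y_{jl}$ have $L^2$ and $L^\infty$ norms $\prec\sqrt\epsilon$. This completes the improvement of (H4). By Cauchy–Schwarz and (C.17), we also obtain
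$$\int\sum_{j\ne l\in\mathcal D}|M_{jl}|\le C_*\chi\epsilon T+\tilde O(\delta)=o(1).\tag{C.19}$$

### C.6 Released coordinates of light neurons

*Decay of $B_k$.* After takeoff we have $\lambda_k\lesssim A_k\lesssim1$. Put $\Psi=\tilde B_kA_k^{-1/(1+\bar\kappa)}$. Since $\lambda_k-A_k\ge E_{kk}+\tilde B_k$, (C.5) gives
$$\tfrac d{dt}\log A_k\ge2(1+\bar\kappa)E_{kk}+2\bar\kappa\tilde B_k-\tilde O(\mathsf E_2).$$
Combining this with (C.18) cancels $E_{kk}$:
$$\dot\Psi\le-P^{-C}\Psi^2+\tilde O(\mathsf E_2)\Psi+\tilde O(\mathsf E_1)\sqrt\Psi+P^C\sum_{l\ne k}|M_{kl}\tilde X_{kl}|.$$
The last term has integral $\prec\epsilon$, by Section C.5.

Choose $\Psi_0=P^{C'}\epsilon$ with $C'$ large. Whenever $\Psi\ge\Psi_0$, the last three terms are at most $o\Psi$, for a function $o$ with $\|o\|_1\le1$. An excursion above $\Psi_0$ that starts at $\Psi_0$ therefore stays below $3\Psi_0$. An excursion that starts at takeoff satisfies $\Psi\prec\varpi_k$. Thus $B_k=\tilde B_k+p_k^2\prec\varpi_k$.

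*Individual overlaps.* For $i\in I$ and $k\in\mathcal D$, (A.3) and Section C.2 give
$$\dot v_{ik}=(E_{kk}-\Gamma_i)v_{ik}-\sum_{l\in\mathcal D\setminus\{k\}}M_{kl}v_{il}+\tilde O(\delta\mathsf E_2+\mathsf E_1+q\zeta_{\mathcal W}).$$
By (C.1), $|v_{ik}(T_k)|\prec\sqrt\epsilon$. By (C.8) and Section C.3, $\|(E_{kk}-\Gamma_i)^+\|_1=\tilde O(\delta)$. By Cauchy–Schwarz and (C.16), the integral of the error over $[T_k,t]$ is
$$\tilde O\big(\delta^2\sqrt{\epsilon(t-T_k)}+\delta\sqrt\epsilon\big).$$
Grönwall's inequality and (C.19) now give $\max_k\nu_k=\tilde O(\delta^2)$.

Inserting this bound, the sum over $l$ has integral $\tilde O(\delta^2\sqrt{\epsilon(t-T_k)})$ over $[T_k,t]$. Hence $\nu_k\prec\sqrt{\epsilon/\varpi_k}$. This completes the improvement of (H3), and the proof of Proposition 2. ∎
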